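# Reading the Calibration Set out of the Checkpoint: How Membership Information Governs Extraction in Smoothed and Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantized checkpoint stores activation statistics that reveal whether a given record was used for calibration. We prove that, in two models, these statistics can reveal the records themselves to an attacker who holds no candidate. The first model is a causal network of any depth whose recorded channels are linear in normalized, separated states and have Gaussian-perturbed weights. There a prefix search recovers text verbatim as long as the channel maxima it supplied pay for its surprisal. In the second model, activations are independent across channels and prefixes. For many long records, we determine the cost of extraction for every symmetric finite-precision statistic whose information profile converges. If the membership information per token exceeds the entropy rate of the text, polynomially many forward passes suffice. If it is smaller, almost nothing is recovered below an explicit exponential budget, which may be infinite, and almost everything is recovered above it. In this model a maximum gives efficient attackers all but two nats of the information stored per channel. A mean of Gaussian activations gives them at most half a nat at any precision.

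## 1 Introduction

Post-training quantization measures a statistic of each activation channel on a small calibration set and writes it into the model. Anonymous (2027) recover these statistics from real checkpoints and show that they leak membership on the scale $d/k$, for $d$ channels and $k$ records. Their attacker must already hold the record, or a close copy. For someone who calibrated on private email, the more serious question is whether a stranger can read it.

Testing every possible record is out of reach, but a causal model lets the attacker test prefixes. Suppose the attacker has reached the true prefix "The patient has" and tries each next token. If "asthma" reproduces a stored maximum to five digits, that guess is probably right. If "arrived" pushes a channel above its stored maximum, it is wrong, and so is every continuation. Many guesses do neither. Extraction therefore depends on whether evidence arrives faster than the possibilities multiply.

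We identify both rates. Possibilities multiply at the entropy rate of the text. With independent activations, the evidence available to an efficient attacker is exactly the Kullback–Leibler divergence of the membership test for one token. The checkpoint may hold far more information, but using it costs exponentially many forward passes.

We make three contributions. (1) We give a candidate-free attack on channel maxima and prove it correct for smoothed deep networks with separated states, allowing dependence between tokens and between layers (§2, §3). (2) For independent activations and a general symmetric statistic, we prove a sharp threshold for polynomial extraction and find the exact exponent of the query cost below it (§4). (3) In that model we show that maxima and means, which share one scale for membership, can differ by an arbitrarily large factor for extraction (§5). All proofs are in App. A.

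## 2 A membership test can drive a search

The calibration set has $k$ records of $T$ tokens from a vocabulary of size $V\ge2$. Put $N=kT$. Let $S$ be the set of nonempty prefixes of the records, which we call *true*, and let $n=|S|\le N$. On a string $u$, channel $j$ has activation $a_j(u)$ at the last token. Logarithms are natural.

**Threat model.** The attacker knows the $d$ released values, the exporter and a language model $Q$. A *query* runs the public network on a string $u$ and returns $a_1(u),\dots,a_d(u)$.

A *stretch* is the set of prefixes of a string $v$ that are longer than a given proper prefix $u$. It is a *detour* if $u$ is true or empty and none of its elements is true. For a set $W$ of strings, its *surprisal* $\iota(W)$ is the sum over its elements of $-\log Q(\text{last token}\mid\text{earlier tokens})$. For a stretch this is $-\log Q(v\mid u)$.

**The search.** Suppose each stretch $W$ has an *evidence* $E(W)$, computed from its activations and the release. Fix an overdraft $B>0$ and $\varepsilon,\delta\in(0,1)$, and put $m=\lceil (B+\log(N/\delta))/\varepsilon\rceil$. Start from the empty string and query every one-token extension of every kept string, up to length $T$. Keep an extension if every stretch $W$ ending at it satisfies

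$$E(W)+B\ \ge\ \iota(W)+\varepsilon|W|. \tag{1}$$

Report a string once it has a kept extension that is $m$ tokens longer.

**Lemma 1 (Wrong branches die quickly).** *Fix the records. Suppose an event $G$ satisfies $\mathbb E[e^{E(W)}\mathbf 1_G]\le1$ for every detour with $|W|\le m$. On $G$, outside an event of probability $2\delta$, the search reports only true prefixes and makes at most $2VNe^B/(\varepsilon\delta)$ queries.*

It remains to find valid evidence that is large on true stretches.

## 3 Stored maxima pay for text

**Smoothed networks.** Order the channels and suppose

$$a_j(u)=\langle w_j,\phi_j(u)\rangle+c_j,\qquad w_j=\bar w_j+\sigma g_j .$$

The base weights $\bar w_j$ and biases $c_j$ are arbitrary, and the $g_j$ are independent standard Gaussian vectors. The state $\phi_j(u)$ is a unit vector that may depend in any way on $u$ and on $w_1,\dots,w_{j-1}$. The feed-forward pre-activations of a transformer with exact pre-normalization have this form, across all layers. The records and $Q$ are arbitrary but fixed before the perturbation.

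The exporter releases values $y_j$ within $\eta$ of $\max_{u\in S}a_j(u)$, with adversarial errors. Set $E(W)=-\infty$ if $\max_{z\in W}a_j(z)>y_j+\eta$ for some $j$. Otherwise let $E(W)$ be $b$ times the number of channels with $\max_{z\in W}a_j(z)\ge y_j-\eta$. For a true stretch, let $\operatorname{own}(W)$ count the channels whose maximum is attained in $W$.

**Theorem 1 (Each owned channel pays for $b$ nats).** *Fix $b,\Delta>0$, and let*

$$\Gamma=\sqrt{2\log(dNV^m/\delta)},\qquad \eta=\frac{\sigma\Delta\,e^{-b}}{5(\Gamma+1)} .$$

*Call the network separated if $\langle\phi_j(u),\phi_j(v)\rangle\le1-\Delta$ for all $j$, all $u\in S$ and all $v$ on detours of length at most $m$. On this event, outside an event of probability $3\delta$, the search reports only true prefixes and makes at most $2VNe^B/(\varepsilon\delta)$ queries. It reports the first $t-m$ tokens of a record whenever every stretch $W$ within its first $t$ tokens satisfies*

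$$\iota(W)+\varepsilon|W|\ \le\ b\cdot\operatorname{own}(W)+B .$$

With the other parameters fixed, halving the storage error pays for one more bit of text per channel. The proof shows that a detour which can match a maximum by accident is far more likely to exceed it. This comparison needs no independence between tokens.

**Random weights spread ownership over the text.** Theorem 1 needs owned channels throughout a record. Centered weights and nearly orthogonal states provide them.

**Corollary 1 (Extraction of the whole set).** *In Theorem 1, let $\bar w_j=0$ and $0\le\rho\le1/6$. Suppose every true stretch has $\iota(W)\le h|W|+B_0$, where $B_0\ge0$, and*

$$(1-\varepsilon)\,b\,\frac dn\,(2n)^{-32\rho}\ \ge\ h+\varepsilon .$$

*Take $B=B_0+(b/\varepsilon)\log(N^2/\delta)$. Consider the event that the network is separated and $|\langle\phi_j(u),\phi_j(u')\rangle|\le\rho$ for all $j$ and all distinct $u,u'\in S$. On this event, outside an event of probability $4\delta$, the conclusions of Theorem 1 hold and the search reports all but the last $m$ tokens of every record.*

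When $\rho\log n\to0$, about $nh/b$ channels suffice, which can be far fewer than one per token. For fixed $b,\varepsilon$ and $B_0=O(\log N)$, the number of queries is polynomial in $V$, $N$ and $1/\delta$.

## 4 When can a general statistic be decoded?

**Random networks.** Now let the $a_j(u)$ be i.i.d. over channels and strings, with any known law. Channel $j$ releases $Y_j\in\{1,\dots,K\}$, a symmetric function of $(a_j(u))_{u\in S}$. The function may depend on $n$, which is public, and may use randomness drawn independently for each channel. This covers maxima, ranges, percentiles, top-$r$ means and means, with any dither and any rounding to $K$ values.

Write $A_1,\dots,A_n$ for the inputs of one channel and $Y$ for its output, and put

$$f_n(t)=I(A_1,\dots,A_t;Y),\qquad L_n=nf_n(1).$$

Our only further assumption on the statistic is that its *information profile* converges: $f_n(\lfloor sn\rfloor)\to f(s)$ for each $s\in[0,1]$. The function $f$ is convex, and Lemma 2 in App. A shows that $L_n$ converges to $L=f'(0)$. Put $C=f(1)\ge L$. Thus $C$ is the information stored per channel, and $L$ is the total seen by single-token membership tests.

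The records are independent draws from $Q$, which has entropy rate $h>0$ in the following sense. For every $\varepsilon>0$ there are $c,c'>0$ such that the stretch $W$ of a record between any two fixed positions satisfies

$$\Pr\big(\,\big|\iota(W)-h|W|\big|>\varepsilon|W|+x\big)\le c'e^{-cx}\qquad(x\ge0). \tag{2}$$

Irreducible finite Markov chains of positive entropy satisfy (2). We fix $V$ and $K$, and let

$$k,T\to\infty,\qquad \log k=o(T),\qquad d/N\to\lambda\in(0,\infty).$$

Then $\lambda L$ is the limit of $d\,I(A_1;Y)$. This is the divergence between the member and nonmember laws of one token's activations together with the release. We call it the *membership information per token*.

An attacker outputs at most $k$ strings. Its *recovered fraction* is the fraction of $S$ found among their prefixes.

**Theorem 2 (The cost of extraction).** *In this model, each statement holds with probability tending to one.*

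*(a) If $\lambda L>h$, a search with $N^{O(1)}$ queries reports only true prefixes, including all but the last $O(\log N)$ tokens of every record.*

*(b) If $\lambda L<h<\lambda C$, put*

$$s^\star=\inf\{s\in(0,1]:\lambda f(s)>hs\},\qquad \gamma^\star=s^\star(h-\lambda L)>0 .$$

*For $\gamma>\gamma^\star$, some attacker with $e^{\gamma T}$ queries recovers a fraction $1-o(1)$. For $\gamma<\gamma^\star$, every attacker with $e^{\gamma T}$ queries recovers a fraction $o(1)$.*

*(c) If $\lambda C<h$, every attacker recovers a fraction $o(1)$, even with unlimited queries.*

The lower bounds allow adaptive queries and unlimited computation.

**The exponent is the price of getting started.** At first the attacker can only test records separately, so its list of plausible prefixes grows at rate $h-\lambda L$. At depth $s^\star T$, the $k$ true prefixes together explain enough of the release to be recognized as a group. The rest then takes few further queries. The lower bound shows that the first stage cannot be shortened.

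## 5 Why maxima are easier to read than means

**Proposition 1 (A maximum hides at most two nats).** *In the model of §4, if the activations are continuous and $Y$ is any randomized function of their maximum, then $C-2\le L\le C$. If they are Gaussian and $Y$ is any randomized function of their mean, then $L\le1/2$.*

Round either statistic to $K\ge8$ equally likely values. Then $f_n(t)$ is a fixed continuous function of $t/n$, so the profile converges, and $C=\log K$. Theorem 2 gives the following ranges of $\lambda/h$, the number of channels per nat of text.

| Release | Extraction impossible | Possible, at exponential cost | Polynomial cost |
|---|---|---|---|
| maximum | below $1/\log K$ | at most up to $1/(\log K-2)$ | above $1/(\log K-2)$ |
| Gaussian mean | below $1/\log K$ | at least up to $2$ | nowhere below $2$ |

With $K=2^{16}$, both releases determine almost all of the text at 0.091 channels per nat. The maximum can be read efficiently at 0.111, while the mean needs at least 2. The ratio grows without bound with precision. Blurring a maximum can lower $C$, but it cannot put more than two nats per channel beyond an efficient attacker.

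## 6 Discussion, Related Work, and Limitations

**Implications and guidance.** An audit should compare membership information with the entropy of a record, because AUC saturates long before extraction begins. The Qwen2.5-1.5B export of Anonymous (2027) has 86,016 channels and 512 records. If its records have 512 tokens at 3.4 bits each (perplexity 10.6), they contain about 10.4 bits per channel, well within fp32 precision. This is only a comparison of scales, but it suggests storing calibration maxima as coarsely as accuracy allows.

**Related work.** Statistic recovery, ownership, matches and exclusions come from Anonymous (2027). Reconstruction from released statistics goes back to Dinur & Nissim (2003), and Carlini et al. (2021) extract training text by filtering samples with membership tests. Levi & Dagan (2026) turn membership tests into reconstruction attacks when the adversary designs the data distribution. Here the source is given, and the reduction has a matching converse. Cairney-Leeming et al. (2026) prove a sharp reconstruction transition under differential privacy. Exact prefix-by-prefix inversion is known from gradients when there are fewer tokens than hidden dimensions (Petrov et al., 2024), and from the hidden states of all positions (Nikolaou et al., 2025). Our attacker sees one pooled number per channel.

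Our search is a form of sequential decoding (Fano, 1963; Hellman, 1975), whose cost was bounded below by Jacobs & Berlekamp (1967) and Arıkan (1996). Tree codes also separate many simultaneous messages (Amalladinne et al., 2020). In group testing, $L$ and $C$ correspond to separate and joint decoding (Malyutov & Mateev, 1980; Scarlett & Cevher, 2016; 2018), and our joint test adapts the thresholding used there. Theorem 2(c) parallels the all-or-nothing result of Truong et al. (2020). Coja-Oghlan et al. (2022) prove a computational gap in group testing for low-degree algorithms, whereas the prefix structure lets us bound all algorithms by counting queries. Our likelihood bound is a soft-covering argument (Wyner, 1975), and our Gaussian shift is in the spirit of Nazarov (2003).

**Limitations.** We report no experiments. Theorem 1 covers linear functions of normalized states, which excludes the normalization outputs fused by reference SmoothQuant. Separation and the spread of ownership remain to be measured in trained models. Theorem 2 assumes independent activations, counts a shared prefix once, and leaves the boundary cases open. Its attack in (b) is bounded in queries only, and its lower bounds do not protect every individual record.

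## 7 Conclusion

In a causal network, membership tests on prefixes can be chained into extraction. With independent activations, this becomes efficient at the point where membership information per token exceeds the entropy rate, and no other method is efficient sooner. For a maximum, that point is within two nats per channel of the storage limit.

## A Proofs

### A.1 The search and smoothed networks

**Proof of Lemma 1.** Every nonempty string $v\notin S$ ends a unique detour, which starts after its longest true or empty prefix $u$. Suppose this detour has length $l\le m$. By (1) and Markov's inequality,

$$\Pr(G,\ v\text{ kept})\le Q(v\mid u)\,e^{B-\varepsilon l}.$$

There are at most $N$ true or empty strings $u$ of length below $T$. So the expected number of kept detours of length $l$, on $G$, is at most $Ne^{B-\varepsilon l}$. This is at most $\delta$ for $l=m$, and its sum over $l\ge1$ is at most $Ne^B/\varepsilon$.

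On $G$, outside probability $2\delta$, no detour of length $m$ is kept and at most $Ne^B/(\varepsilon\delta)$ shorter ones are. The kept set is prefix-closed, so no longer detour is kept and every report is true. Each kept string of length below $T$ costs $V$ queries. □

**Proof of Theorem 1.** Let $G$ be the event that the network is separated and $\langle g_j,\phi_j(v)\rangle\le\Gamma$ for all $j$ and all $v$ on detours of length at most $m$. There are at most $2NV^m$ such $v$, and each inner product is standard normal. So the second condition fails with probability at most $\delta$.

Fix such a detour $W$ and put $Z_j=\max_{z\in W}a_j(z)-\max_{u\in S}a_j(u)$. Let $F_j$ be the event that $|Z_j|\le2\eta$, that separation holds on channel $j$, and that $\langle g_j,\phi_j(z)\rangle\le\Gamma$ for all $z\in W$. By the definition of $E$,

$$e^{E(W)}\mathbf 1_G\le\prod_j e_j,\qquad e_j=\mathbf 1\{Z_j\le2\eta\}\exp(b\mathbf 1_{F_j}).$$

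We show that $\mathbb E[e_j\mid g_1,\dots,g_{j-1}]\le1$. The conditioning fixes $\phi_j$. We may assume separation on channel $j$, since otherwise $e_j\le1$.

Almost surely a unique vector $\phi$ in $\{\phi_j(z):z\in W\}$ maximizes $\langle w_j,\cdot\rangle$. Split $F_j$, as a set of values of $g_j$, into pieces $F^\phi$ accordingly. Put $\tau=e^{-b}/(\Gamma+1)$. Adding $i\tau\phi$ to $g_j\in F^\phi$ leaves $\phi$ the unique maximizer, because all states are unit vectors. By separation, it raises $Z_j$ by at least $i\sigma\tau\Delta=5i\eta$.

The sets $F^\phi+i\tau\phi$, over all $\phi$ and integers $i\ge0$, are therefore disjoint. Different $\phi$ have different maximizers, and two points of $F^\phi$ cannot differ by a positive integer multiple of $\tau\phi$. For $i\ge1$ these sets lie in $\{Z_j>2\eta\}$.

On $F^\phi$, the shift multiplies the Gaussian density by at least $e^{-i\tau\Gamma-i^2\tau^2/2}$. By the standard Mills-ratio bound,

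$$\sum_{i\ge0}e^{-i\tau\Gamma-i^2\tau^2/2}\ \ge\ \frac1\tau\int_0^\infty e^{-\Gamma x-x^2/2}\,dx\ \ge\ \frac1{\tau(\Gamma+1)}=e^b .$$

Conditionally, then, $\Pr(F_j)+\Pr(Z_j>2\eta)\ge e^b\Pr(F_j)$, and

$$\mathbb E e_j=1-\Pr(Z_j>2\eta)-\Pr(F_j)+e^b\Pr(F_j)\le1 .$$

Since $e_j$ depends only on $g_1,\dots,g_j$, we get $\mathbb E\prod_je_j\le1$, and Lemma 1 applies. Finally, a true stretch has $E(W)\ge b\cdot\operatorname{own}(W)$. The stated condition therefore gives (1) along the first $t$ tokens. □

**Proof of Corollary 1.** Condition on the earlier weights and suppose the bound $\rho$ holds on channel $j$. For $u\in S$, the $n-1$ differences $a_j(u)-a_j(u')$ are centered Gaussians with correlations at least $(1-3\rho)/(2+2\rho)$. Lowering correlations can only lower the probability that all are positive (Slepian, 1962). So $u$ is the unique owner with probability at least $\mathbb E\,\Phi(cZ)^{n-1}$, where $Z$ is standard normal with distribution function $\Phi$, and $c^2=(1-3\rho)/(1+5\rho)$.

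The density of $cZ$ is at least $e^{-8\rho x^2}$ times that of $Z$. The maximum $M$ of $n$ standard normals has $\mathbb EM^2\le4\log(2n)$. By Jensen's inequality, the ownership probability is at least

$$n^{-1}\mathbb Ee^{-8\rho M^2}\ge n^{-1}(2n)^{-32\rho}.$$

Put $\mu=(d/n)(2n)^{-32\rho}$, and let $G'$ be the event that the bound $\rho$ holds on all channels. Conditioning channel by channel gives

$$\mathbb E\big[e^{-\varepsilon\operatorname{own}(W)}\mathbf 1_{G'}\big]\le e^{-(1-e^{-\varepsilon})\mu|W|}\le e^{-\varepsilon(1-\varepsilon)\mu|W|}.$$

There are at most $N^2$ true stretches. On $G'$, outside probability $\delta$, all have $\operatorname{own}(W)\ge(1-\varepsilon)\mu|W|-\varepsilon^{-1}\log(N^2/\delta)$. Apply Theorem 1 with $t=T$. □

### A.2 A few tokens act almost independently

Write $M(y\mid\cdot)$ for the probability of output $y$ when the listed inputs are completed to $n$ inputs by fresh draws. Put $p_y=\Pr(Y=y)$ and $M_t(y)=M(y\mid A_1,\dots,A_t)$.

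Given $Y=y$, the inputs are exchangeable. By the chain rule, the divergence of the first $t$ inputs from their product law has nondecreasing increments in $t$. At $t=n$ it is at most $\log(1/p_y)$. Hence $f_n$ is convex, and

$$\mathbb E\,M_t(y)\log\frac{M_t(y)}{p_y}\le\frac tn\,p_y\log\frac1{p_y}. \tag{3}$$

**Lemma 2 (Small subsets).** *For every $\varepsilon>0$ there are $\theta,s_0>0$, depending only on $\varepsilon$ and $K$, with the following property. For each $n$ there is a positive function $\ell$ with $\mathbb E\,\ell(A_1,y)=1$ for every $y$ such that, whenever $s=t/n\le s_0$,*

$$\text{(i)}\ \ sL_n\le f_n(t)\le s(L_n+\varepsilon),\qquad \text{(ii)}\ \ \mathbb E\prod_{i\le t}\ell(A_i,Y)^{-\theta}\le e^{-\theta s(L_n-\varepsilon)} .$$

*In particular $L_n\to f'(0)$.*

**Proof.** Fix $y$, drop it from the notation, and put $g(a)=M(y\mid a)-p$ and $g_i=g(A_i)$. Consider the Hoeffding decomposition of the symmetric function $M_n$, whose variance is at most $p$. Conditioning on $t$ inputs keeps a fraction $\binom tr/\binom nr\le s^r$ of the variance at level $r$. Therefore

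$$M_t=p+\sum_{i\le t}g_i+R_t,\qquad \operatorname{Var}M_t\le sp,\qquad \mathbb Eg_i^2\le\frac1n,\qquad \mathbb ER_t^2\le s^2, \tag{4}$$

where $R_t$ contains only levels $r\ge2$.

(i) The lower bound is convexity. For the upper bound, write $D_\Psi(x,p)=\Psi(x)-\Psi(p)-\Psi'(p)(x-p)$. With $\Psi(x)=x\log x$, the output $y$ contributes $\mathbb ED_\Psi(M_t,p)$ to $f_n(t)$. Take a small $\kappa>0$. If $p<\sqrt\kappa$, then (3) bounds this contribution by $s\sqrt\kappa\log(1+1/\kappa)$.

Otherwise split $\Psi=\Psi_1+\Psi_2$ with $\Psi_1(x)=(x+\kappa)\log(x+\kappa)$. Since $\Psi_2''=\kappa/(x(x+\kappa))$ is positive and decreasing, $D_{\Psi_2}(x,p)/(x-p)^2$ is largest at $x=0$. There $D_{\Psi_2}(0,p)=\kappa\log(1+p/\kappa)$. So (4) gives $\mathbb ED_{\Psi_2}(M_t,p)\le s\sqrt\kappa\log(1+1/\kappa)$.

For $\Psi_1$, put $r_i=R_i-R_{i-1}$ and $J(x,z)=\int_0^1(1-v)\Psi_1''(x+vz)\,dv$. As $M_i$ is a martingale,

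$$\mathbb ED_{\Psi_1}(M_t,p)-t\,\mathbb ED_{\Psi_1}(M_1,p)=\sum_{i\le t}\mathbb E\big[(g_i+r_i)^2J(M_{i-1},g_i+r_i)-g_i^2J(p,g_i)\big].$$

On $[0,1]$, $\Psi_1''$ is at most $\kappa^{-1}$ and is $\kappa^{-2}$-Lipschitz. The right side is therefore at most

$$\kappa^{-2}\sum_{i\le t}\mathbb E\big[2|g_ir_i|+r_i^2+g_i^2|M_{i-1}-p|+g_i^2|r_i|\big]\le5\kappa^{-2}s^{3/2}.$$

Here we used Cauchy–Schwarz, (4), $|g_i|\le1$, $\sum_i\mathbb Er_i^2=\mathbb ER_t^2$, and the independence of $g_i$ and $M_{i-1}$. Since $D_{\Psi_1}\le D_\Psi$, summing over $y$ gives

$$f_n(t)\le s\big[L_n+K\sqrt\kappa\log(1+1/\kappa)+5K\kappa^{-2}\sqrt s\big].$$

Choose $\kappa$ and then $s_0$.

(ii) Put $\ell(a,y)=\kappa+(1-\kappa)M(y\mid a)/p_y$ if $p_y\ge\kappa$, and $\ell(a,y)=1$ otherwise. Then $\kappa\le\ell\le1/\kappa$. Concavity of the logarithm, (3) and $L_n\le\log K$ give, for small $\kappa$,

$$n\,\mathbb E\log\ell(A_1,Y)\ge(1-\kappa)\big(L_n-K\kappa\log(1/\kappa)\big)\ge L_n-\varepsilon/2 .$$

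Below, $\theta\le1$ and implied constants depend only on $\kappa$ and $K$. For fixed $y$, put $z_i=\ell(A_i,y)^{-\theta}-1$. Then $z_i=O(|g_i|)$, and Taylor expansion gives $\bar z=\mathbb Ez_i=O(1/n)$. The product $\Pi=\prod_{i\le t}(1+z_i)$ has mean $(1+\bar z)^t$ and first level $(1+\bar z)^{t-1}\sum_i(z_i-\bar z)$. Its higher levels have $L^2$ norm $O(s)$. Pairing levels with (4),

$$\mathbb E[M_t\Pi]=p+t\,\mathbb E[(p+g_1)z_1]+O(s^2).$$

Sum over $y$ and use $\mathbb E\log^2\ell(A_1,Y)=O(1/n)$. The left side of (ii) equals

$$1+t\,\mathbb E[\ell(A_1,Y)^{-\theta}-1]+O(s^2)\le1-\theta s(L_n-\varepsilon/2)+O(\theta^2s+s^2).$$

Choose $\theta$ and then decrease $s_0$. □

### A.3 The typical event

A *fragment* is a prefix-closed set of strings with at most $k$ maximal elements. For a set $R$ of at most $n$ strings, put

$$i(R)=\sum_j\log\frac{M\big(Y_j\mid(a_j(u))_{u\in R}\big)}{p_{Y_j}} .$$

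Let $\mathcal F$ be generated by the records, the release and the activations on $S$. Activations outside $S$ are independent of $\mathcal F$, so

$$\mathbb E[e^{i(R)}\mid\mathcal F]=e^{i(R\cap S)}. \tag{5}$$

We often use $N^{O(k)}=e^{o(N)}$, which follows from $\log N=o(T)$.

**Lemma 3 (Uniform concentration).** *With probability tending to one, the following hold uniformly. The first $l$ tokens of any record have surprisal $hl+o(T)$. Two records share only $o(T)$ leading tokens, so $n=N-o(N)$. If $D$ is a fragment in $S$, or a difference of two such fragments, then*

$$\iota(D)=h|D|+o(N),\qquad i(D)=d\,f_n(|D|)+o(N).$$

**Proof.** The first claim is (2) and a union bound over $N$ prefixes. Two records share $l$ tokens with probability at most $e^{-hl/2}$ plus the probability of surprisal below $hl/2$. This is $e^{-\Omega(l)}$, so a union bound over $k^2$ pairs gives the second claim. Together these give the estimate for $\iota(D)$.

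Given the records, $i(D)$ is a sum of $d$ i.i.d. terms $\xi$ with mean $f_n(|D|)$, $\mathbb Ee^{-\xi}\le1$ and $\mathbb Ee^{\xi}\le K$. By Bernstein's inequality, a deviation of $\varepsilon N$ has probability $e^{-\Omega(N)}$. There are at most $(T+1)^{2k}$ sets $D$. □

### A.4 Proof of Theorem 2: the attacks

Use the evidence $E(W)=\sum_{z\in W}\sum_j\log\ell(a_j(z),Y_j)$. On a detour $\mathbb E[e^{E(W)}\mid\mathcal F]=1$, so Lemma 1 applies. We take $\delta=1/N$.

Since $T/n\to0$, Lemma 2(ii) covers all true stretches. Used with accuracy $\varepsilon/(2\lambda)$, it gives $\Pr(E(W)<(\lambda L-\varepsilon)|W|-x)\le e^{-\theta x}$, conditionally on typical records. Combining this with (2), with probability tending to one all true stretches satisfy

$$E(W)-\iota(W)-\varepsilon|W|\ \ge\ (\lambda L-h-3\varepsilon)|W|-O(\log N). \tag{6}$$

**Part (a).** Take $3\varepsilon<\lambda L-h$ and $B=O(\log N)$. Every true prefix is kept, and $m=O(\log N)$.

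**Part (b), $\gamma>\gamma^\star$.** Choose $s\le1$ with $\lambda f(s)>hs$ and $s(h-\lambda L)<\gamma$. Let $\varepsilon$ be small, and put $\zeta=\varepsilon^2(\lambda f(s)/s-h)/2$. A fragment $R$ with $|R|\le n$ and finite surprisal *passes* if

$$e^{i(R)-\iota(R)}\ge e^{\zeta N}e^{i(D)-\iota(D)}\quad\text{for every fragment }D\subset R\text{ with }|R\setminus D|\ge\varepsilon^2N .$$

This test uses only the activations on $R$. With probability tending to one, it has two properties.

*Every fragment $R\subset S$ with $|R|\ge sn$ passes.* Convexity gives $d(f_n(|R|)-f_n(|D|))\ge|R\setminus D|(\lambda f(s)/s-o(1))$. Now apply Lemma 3.

*Every passing fragment has $|R\setminus S|<\varepsilon^2N$.* By (5) with $D=R\cap S$, any other fragment passes with conditional probability at most $e^{-\iota(R\setminus S)-\zeta N}$. To sum over $R$, reveal its $k$ paths in turn. The part of each path outside $S$ and the earlier paths has at most $2N+1$ starting points and $T+1$ lengths. For a given start and length, its $Q$-probabilities sum to at most one. Hence $\sum_Re^{-\iota(R\setminus S)}\le N^{O(k)}$, and the total probability tends to zero.

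The attacker first runs the search to depth $t=\min(T,\lceil(s+\varepsilon)T\rceil)$, with $B=(h-\lambda L+3\varepsilon)t+O(\log N)$. By (6), it queries a true fragment of size at least $sn$.

It then repeats the following step $\lceil\varepsilon^{-2}\rceil$ times. Find a largest passing fragment $R$ among the queried strings. Query all extensions of its elements, and of the empty string, by at most $\lceil\varepsilon T\rceil$ tokens.

Suppose the largest queried true fragment misses $r$ elements of $S$. That fragment passes, so $R$ misses at most $r+\varepsilon^2N$. The new queries cover at least a fraction $\varepsilon$ of what $R$ misses in each record. So the next value of $r$ is at most $(1-\varepsilon)(r+\varepsilon^2N+N-n)$. After the last step, a largest passing fragment misses $O(\varepsilon N)$ elements, and the attacker outputs its maximal strings.

The total number of queries is $e^{B+o(T)}+e^{\varepsilon T\log V+o(T)}$, which is below $e^{\gamma T}$ for small $\varepsilon$. Letting $\varepsilon\to0$ slowly gives a fraction $1-o(1)$. □

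### A.5 Proof of Theorem 2: the lower bounds

In part (b), choose $s\in(0,s^\star)$ with $\gamma<s(h-\lambda L)$. Convexity and $\lambda L<h$ give $\lambda f(s)<hs$. Put $t=\lceil sT\rceil$, and call a string *deep* if its length is at least $t$. In part (c), no string is deep, and $\lambda L<h$ holds as well. Other strings are *shallow*. A query *hits* a record if they share a deep prefix.

Fix a small $\alpha>0$, with $\alpha<s$ in part (b). We show that the output contains fewer than $2\alpha N$ true prefixes. Let $\delta\le\alpha/2$ be a small constant, and call a set of $\lfloor\delta k\rfloor$ record indices a *batch*.

Let $a'$ agree with $a$, except that its values on deep true prefixes are drawn afresh. Let $\omega_0$ consist of $a'$ and the attacker's coins. It is independent of the records. Its deep values are independent of $\mathcal F$ and the shallow values jointly.

**A likelihood bound.** Take a batch $J$ and a set $J'$ that is empty or a disjoint batch. Reveal the records in $J$ and the first $\lfloor\alpha T\rfloor$ tokens of those in $J'$. Let $F\subset S$ be the revealed fragment. Let $\mu$ be the conditional law of $(n,Y_1,\dots,Y_d)$ given the revealed text, the activations on $F$, and $\omega_0$. We claim that, with probability tending to one, for all $J$ and $J'$,

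$$\log\frac{\mu(n,Y)}{\prod_jp_{Y_j}}\le d\,f_n(|F|)+o(N). \tag{7}$$

Complete the revealed text by an independent draw from $Q$, with prefix set $S'$. Let $R$ consist of $F$ and the shallow part of $S'$. The ratio in (7) is the average of $\mathbf 1\{|S'|=n\}e^{i(R)}$ over this draw. By (5), conditioning on $\mathcal F$ replaces $i(R)$ by $i(D)$, where $D=R\cap S$.

The set $D$ is determined by the longest prefix that each completed record has in it. There are at most $(N+1)^k$ such choices, and each has probability at most $e^{-\iota(D\setminus F)}$. On the event of Lemma 3, the conditional mean of the ratio is therefore at most

$$e^{o(N)}\max_D\exp\big(d\,f_n(|D|)-h(|D|-|F|)\big).$$

The exponent is convex in $|D|$, so it is largest at an end of the range. The lower end $|D|=|F|$ gives $d\,f_n(|F|)\ge0$. The upper end is $\lfloor(s+\delta)N\rfloor$ in part (b) and $n$ in part (c). There the exponent is negative for small $\delta$. This uses $|F|\le2\delta N$, together with $\lambda f(s)<hs$ and continuity of $f$ on $[0,1)$ in part (b), or $\lambda C<h$ in part (c). Markov's inequality and a union bound over at most $3^k$ pairs $(J,J')$ prove (7).

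**A list bound.** Let $x$ be a tuple of record prefixes, independent of side information $\omega$. Let $\mu$ be the law of $(n,Y)$ given $(x,\omega)$. Suppose $\omega$ contains the activation values on a set $D_0\subset S$, and put

$$\nu(n,y)=\prod_jM\big(y_j\mid(a_j(u))_{u\in D_0}\big),\qquad |D_0|\le n\le N .$$

This measure depends only on $\omega$ and has mass at most $N$. For any list $\mathcal L(\omega,n,Y)$ of at most $q$ tuples, summing over $(n,y)$ and the listed $x$ gives

$$\Pr\big(x\in\mathcal L,\ Q(x)\le e^{-H},\ \mu(n,Y)\le e^{I}\nu(n,Y)\big)\le Nq\,e^{I-H}. \tag{8}$$

In both uses below, (7) and Lemma 3 let us take $I=d(f_n(|F|)-f_n(|D_0|))+o(N)$. Since $|F|\le2\delta N$, convexity and Lemma 2(i) bound this by

$$(\lambda L+\beta)\,|F\setminus D_0|+o(N),$$

where $\beta\to0$ as $\delta\to0$.

**Few records are hit.** This step is needed only in part (b). Fix a batch $J$, take $J'=\emptyset$, and let $x$ be the length-$t$ prefixes of the records in $J$. Generate the rest of each such record from its prefix and an independent random seed. Let $D_0$ be the deep prefixes of these records.

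Let $\omega$ contain $\omega_0$, the seeds, and the activations on $D_0$, indexed only by record and position. If two entries of $x$ coincide, which Lemma 3 excludes with high probability, use fresh values in their place. Then $\omega$ is independent of $x$.

Suppose the records in $J$ are the first to be hit. Given $\omega$, $(n,Y)$ and the index of the query that first hits each of them, we can replay the attack. At each such query we read off the record's prefix and complete the record from its seed. We answer queries on its deep prefixes from the stored activations, and all other queries from $a'$. So $x$ lies in a list of at most $e^{\gamma T|J|}$ tuples.

Here $|F\setminus D_0|=\delta sN+o(N)$ and $H=h\delta sN-o(N)$. By (8) and a union bound over $J$, the probability of hitting a whole batch is at most

$$\exp\big(\delta N[\gamma-s(h-\lambda L-\beta)]+o(N)\big)+o(1).$$

This tends to zero for small $\delta$.

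**Little is recovered.** Suppose fewer than $\lfloor\delta k\rfloor$ records are hit and the output contains $2\alpha N$ true prefixes. Then at least $\alpha k$ records share $\alpha T$ leading tokens with an output string. So there is a batch $J$ containing all hit records, and a disjoint batch $J'$ of records whose first $\lfloor\alpha T\rfloor$ tokens are output.

Fix $J$ and $J'$, and let $x$ be those leading tokens. Let $\omega$ contain $\omega_0$, the records in $J$, and the activations on their prefix set $D_0$. On the event in question, the attack can be replayed from $(\omega,n,Y)$. So $x$ lies in a list of at most $k^k=e^{o(N)}$ tuples.

Now $|F\setminus D_0|=\delta\alpha N+o(N)$ and $H=h\delta\alpha N-o(N)$. By (8) and a union bound over $(J,J')$, the event has probability at most

$$\exp\big(-\delta\alpha N(h-\lambda L-\beta)+o(N)\big)+o(1),$$

which tends to zero for small $\delta$. As $\alpha$ was arbitrary, the recovered fraction is $o(1)$. □

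### A.6 Proof of Proposition 1

For the maximum, transform the activations to be uniform on $[0,1]$. Let $U$ be their maximum and $P(y\mid U)$ the law of the release. Put

$$\ell(a,y)=1-\frac1n+\frac{a^{n-1}P(y\mid a)}{p_y}.$$

Since $U$ has density $na^{n-1}$, we have $\mathbb E\,\ell(A_1,y)=1$. Nonnegativity of divergence then gives $I(A_1;Y)\ge\mathbb E\log\ell(A_1,Y)$. Sum this over the $n$ inputs. Keep the last term of $\ell$ for the largest input, and $1-1/n$ for the others:

$$L_n\ge(n-1)\log\Big(1-\frac1n\Big)+(n-1)\,\mathbb E\log U+I(U;Y)\ge f_n(n)-2 .$$

The last step uses $\mathbb E\log U=-1/n$ and $I(U;Y)=f_n(n)$. The bound $L\le C$ is convexity.

For the Gaussian mean $\bar A$, data processing gives $L_n\le nI(A_1;\bar A)=\frac n2\log\frac n{n-1}$, which tends to $1/2$. □
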